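# Sketching Coverage Functions at Every Approximation Factor: An Optimal Scheme and Three Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching a coverage function on $n$ sets, with a small constant error on every query, takes $\tilde\Theta(n^2)$ bits. We study how much space a larger approximation factor $\alpha$ can save. We give a single scheme that is optimal, up to polylogarithmic factors in size and approximation, for every $\alpha$ and every class of instances closed under deleting incidences. It has three applications.

(i) In the worst case, every factor $n^{o(1)}$ still requires $n^{2-o(1)}$ bits, while $\tilde O(n+n^2/\alpha^{22/7})$ bits always suffice. The best factor achievable in near-linear space is $n^{\theta\pm o(1)}$, where $\theta\in[1/4,7/22]$ is the optimal constant in an explicit information inequality.

(ii) For queries of size $\Delta=n^{o(1)}$, the optimal size is $n\Delta^{1-o(1)}/\alpha$ up to polylogarithmic factors.

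(iii) The worst-case bounds also hold for vertex neighborhoods in graphs and for cuts in hypergraphs.

A variant of the scheme with $\tilde O(n+n^2/\alpha^3)$ bits can be built in polynomial time.

## 1 Introduction

A bipartite graph between $n$ *items* and $m$ *elements* defines a coverage function, which maps a set of items to the number of its neighbors. Chierichetti, Giacchini, Kumar, Panconesi, Tani and Tomkins [CGK+26] showed that answering all such queries with a small constant error takes $\tilde\Theta(n^2)$ bits. In particular, vertex neighborhoods have no analogue of the near-linear sketches for edge cuts.

This leaves open whether the obstruction is only a matter of accuracy. Graph distances also need quadratic space at small error, yet spanners give a logarithmic approximation in near-linear space. The lower bound of [CGK+26] does not exclude the same behavior here, because it passes through additive error, which becomes trivial at $1/2$. On the other side, the best factor we know of in near-linear space is $\tilde O(\sqrt n)$, from the approximation of general monotone submodular functions [GHIM09].

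We characterize the whole trade-off, up to polylogarithmic factors.

### 1.1 An Optimal Sketch for Every Factor

The answer is given by the *matching contractors* that Assadi, Bernstein, Langley, Lau and Wang [ABL+25] introduced for load balancing. Informally, an $\alpha$-contractor is a union of matchings in which deleting any one matching shrinks the neighborhood of its items by a factor $\alpha$.

Let $\rho(G,\alpha)$ be the largest number of edges in an $\alpha$-contractor inside $G$, and let $k$ bound the query size. Call a class of graphs *monotone* if it is closed under deleting edges. Section 3 gives the formal definitions.

**Theorem 1.** *Let $\alpha\ge1$.*

*(a) Every $\alpha$-sketch for a monotone class $\mathcal G$ uses at least $\frac16\max_{G\in\mathcal G}\rho(G,8\alpha)$ bits.*

*(b) There is an $O(\alpha\log k)$-sketch, defined on all graphs, that encodes each $G$ in $O\big((n+\rho(G,8\alpha))\log^3n\log m\big)$ bits.*

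Thus, if a monotone class has any $\alpha$-sketch with $\kappa$ bits, our scheme uses $\tilde O(n+\kappa)$ bits on it, without knowing the class.

The sketch gives each item a list of tokens, and a query makes one greedy pass over the lists of its items. The encoder of Theorem 1 solves an exponentially large linear program. We also give an efficient encoder with a worst-case guarantee.

**Theorem 2.** *For every $\alpha\ge 1$ there is an $O(\alpha\log k)$-sketch for all graphs with $O\big((n+n^2/\alpha^3)\log^2n\log m\big)$ bits. It can be built in randomized polynomial time, with failure probability $O(n^{-4}\log m)$, and queried in time nearly linear in its size.*

### 1.2 Applications

Here we assume $n\le m\le n^{O(1)}$.

**(i) The worst-case trade-off.** Let $A,V$ be finite random variables, and let $X$ be a nonconstant function of $(A,V)$. Let $V'$ be a fresh sample from the conditional law of $V$ given $X$. Define
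$$\theta=\sup_{A,V,X}\frac{I(A;V')-I(A;V)}{H(X)}.$$

**Theorem 3.** *Let $\kappa(n,\alpha)$ be the least bit complexity of an $\alpha$-sketch for all graphs and all queries.*

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that $\kappa(n,n^\delta)=\Omega(n^{2-\varepsilon})$.*

*(b) For every $\alpha\ge2$, we have $\kappa(n,\alpha)=\tilde O(n+n^2/\alpha^{22/7})$.*

*(c) A factor $\tilde O(n^\theta)$ is achievable with $\tilde O(n)$ bits, whereas $\kappa(n,n^a)\ge n^{1+\Omega(1)}$ for every constant $0<a<\theta$. Moreover, $1/4\le\theta\le7/22$.*

So a polynomial saving over $n^2$ bits is possible exactly when the approximation factor is polynomial. We do not determine the numerical value of $\theta$.

**(ii) Small queries and small frequencies.** In these two regimes the trade-off is explicit.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds whenever $2\le\alpha\le\Delta$ and $n\ge\Delta^C$. The least bit complexity of an $\alpha$-sketch is $\tilde O(n\Delta/\alpha)$ and $\Omega(n\Delta^{1-\varepsilon}/\alpha)$ in each of two settings:*

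- *arbitrary graphs, with queries of size at most $\Delta$;*
- *arbitrary queries, on graphs whose elements have degree at most $\Delta$.*

**(iii) Vertex neighborhoods and hypergraph cuts.** Theorem 3 holds for both of these problems as well (Section 7). In particular, neither admits a polylogarithmic approximation with $n^{1.99}$ bits.

## 2 Related Work

**Sketching coverage functions.** Sketches with error $1\pm\varepsilon$ appear in [BDF+12, BEM17, CGK+26]. For constant $\varepsilon$ and queries of size at most $k$, $\tilde O(nk)$ bits suffice. The matching lower bound in [CGK+26] comes from itemset frequency estimation [LMTU16].

**Matching covers and load balancing.** This is the closest work in technique. Goel, Kapralov and Khanna [GKK12] used linear programming duality to relate matching covers to Ruzsa–Szemerédi graphs. Konrad and Rosén [KR13] showed that two rounds of balanced assignments give a subgraph with $2n$ edges that preserves optimal loads within $O(n^{1/3})$. Theorem 2 adapts their construction.

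Assadi et al. [ABL+25] proved that load-balancing sparsifiers are dual to matching contractors. They also constructed contractors that rule out a factor $n^{1/4-o(1)}$ in near-linear space. Thus the exponents $1/4$ and $1/3$ already occur in that setting, and our use of duality follows these papers.

A load-balancing sparsifier certifies that a matchable set $S$ has about $|S|/\alpha$ neighbors or more. It does not estimate a neighborhood much larger than $S$. To estimate every neighborhood, we replace matchings by forests of arbitrarily large stars and pay only a polylogarithmic number of bits per star. This requires sampling, together with a decoder that cannot be fooled by queries chosen after the sample.

**Ruzsa–Szemerédi graphs.** Alon, Moitra and Sudakov [AMS12] constructed nearly complete graphs that split into large induced matchings. Their bipartite version is known in coded caching as a placement delivery array [YCTC17]. We show that these objects are equivalent to contractors up to logarithmic factors. The entropy bound of [AMS12, Theorem 3.9] corresponds to the exponent $3$ in Theorem 3(b).

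**Hypergraph cuts.** For constant error, every hypergraph has a cut sparsifier consisting of $\tilde O(n)$ reweighted hyperedges [CKN20]. Kapralov, Krauthgamer, Tardos and Yoshida [KKTY21] derived bit lower bounds for error $1\pm\varepsilon$ from Ruzsa–Szemerédi graphs. Our lower bounds extend to polynomial factors.

## 3 Background: Sketches and Matching Contractors

Let $G$ be a bipartite graph with item set $[n]$, element set $U$ of size $m$, and edge set $E$, where $n,m\ge2$. Write $\Gamma(S)$ for the neighborhood of $S\subseteq[n]$, and let $f_G(S)=|\Gamma(S)|$. Positive integer weights on elements are handled by making copies, so that $m$ becomes the total weight.

We fix a bound $2\le k\le n$ on the query size, with $k=n$ unless stated otherwise. Logarithms are in base two, and $\tilde O$ hides factors polylogarithmic in $n$ and $m$.

**Definition 5 (Sketch).** An *$\alpha$-sketch* for a class $\mathcal G$ consists of an encoder $\phi$, which maps graphs to bit strings, and a decoder $\psi$. For all $G\in\mathcal G$ and $|S|\le k$, they must satisfy
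$$f_G(S)/\alpha\le\psi(\phi(G),S)\le f_G(S).$$
Its *bit complexity* is the common length to which the encodings of $\mathcal G$ are padded.

**Definition 6 (Contractor).** Let $F\subseteq E$ be a disjoint union of matchings $M_1,M_2,\dots$, all of the same size $w\le k$. Let $B_a$ be the neighborhood, in $F\setminus M_a$, of the items of $M_a$. We call $F$ an *$\alpha$-contractor of width $w$* if, for every $a$,

- $|B_a|\le w/\alpha$, and
- $B_a$ contains no element of $M_a$.

We write $\rho(G,\alpha)$ for the maximum of $|F|$ over all $\alpha$-contractors in $G$.

This is the notion of [ABL+25], normalized so that the matchings are induced and have equal size. An item has at most $1+w/\alpha$ edges in $F$, so
$$\rho(G,\alpha)\le n(1+k/\alpha).\tag{1}$$

## 4 An Optimal Sketch for Every Monotone Class

We begin with the lower bound, which is a packing argument.

*Proof of Theorem 1(a).* Let $F$ be an $8\alpha$-contractor of width $w$ in a graph of $\mathcal G$. By the Gilbert–Varshamov bound, there are at least $2^{|F|/6}$ subsets of $F$ whose pairwise symmetric differences exceed $|F|/4$. Each of them is a graph in $\mathcal G$.

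Take two of these subsets, named so that $|Z\setminus Z'|>|F|/8$. Some $M_a$ contains more than $w/8$ edges of $Z\setminus Z'$. Let $S$ be the set of items of those edges. Then
$$f_Z(S)>w/8\qquad\text{and}\qquad f_{Z'}(S)\le|B_a|\le w/(8\alpha).$$
No answer to $S$ is valid for both graphs, so their encodings differ. ∎

The upper bound uses fractional subgraphs in which no expanding set can be confined to a small neighborhood.

**Definition 7 (Tests and weightings).** A *$(u,s)$-forest* is a set $S$ of $s$ items, together with pairwise disjoint sets $L_i\subseteq\Gamma(i)$ of size $u$, one for each $i\in S$. Its edges are the pairs $(i,v)$ with $v\in L_i$. A *$(u,s,\beta)$-test* is such a forest together with a set $B\subseteq U$ of size at most $su/\beta$.

For $x\in[0,1]^E$, let $x(S,\bar B)$ be the total weight of the edges between $S$ and $U\setminus B$. We say that $x$ *passes* the test if
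$$x(S,\bar B)\ge su/16.$$
We call $x$ a *$(u,\beta)$-weighting* if it passes all $(u,s,\beta)$-tests for all powers of two $s\le k$. Its *cost* is $\frac1u\sum_e x_e$.

Theorem 1(b) follows at once from the next two propositions, applied with $8\alpha$ in place of $\alpha$, and from (1).

**Proposition 8.** *Let $\beta>32$ and $n\le K\le n^{O(1)}$. There is an $O(\beta\log k)$-sketch with $O(K\log^2n\log m)$ bits for the graphs that have a $(u,\beta)$-weighting of cost at most $K$ for every power of two $u\le m$. Its decoder does not depend on $K$.*

*Given the weightings, the encoding can be built in randomized polynomial time, with failure probability $O(n^{-4}\log m)$.*

**Proposition 9.** *For all $G$, $u$ and $\alpha\ge 1$, there is a $(u,400\alpha)$-weighting of cost $O(n+\rho(G,\alpha)\log k)$.*

### 4.1 From Weightings to Sketches

Fix $u$ and a $(u,\beta)$-weighting $x$ with $\beta>32$. Set $x_{iv}=0$ on non-edges, and define
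$$g(S)=\sum_{v\in U}\Big(1-\prod_{i\in S}(1-x_{iv})\Big),\qquad \tau=\frac u{64}.$$
Note that $g\le f_G$.

**Lemma 10.** *If $S$ is the item set of a $(u,s)$-forest, where $s\le k$ is a power of two, then some $S'\subseteq S$ satisfies $g(S')\ge\tau|S'|$ and $g(S')>su/(2\beta)$.*

*Proof.* Choose $S'\subseteq S$ to maximize $g(S')-\tau|S'|$. Comparison with the empty set gives the first inequality.

Let $B$ consist of the elements $v$ with $\prod_{i\in S'}(1-x_{iv})<1/2$. Then $|B|\le2g(S')$. Adding a new item $i$ to any subset of $S'$ increases $g$ by at least $x(i,\bar B)/2$. Building up $S'$ one item at a time therefore gives $x(S',\bar B)\le2g(S')$. By maximality, it also follows that $x(i,\bar B)\le2\tau$ for each $i\in S\setminus S'$.

Suppose $g(S')\le su/(2\beta)$. Then the forest and $B$ form a test, but
$$x(S,\bar B)\le su/\beta+su/32<su/16,$$
a contradiction. ∎

*Proof of Proposition 8.* We treat each power of two $u\le m$ separately. Put $\lambda=\lceil10\ln n\rceil$ and $p=4\lambda/\tau$.

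*Encoding.* For each element $v$, create a Poisson number of tokens with mean $p$. Give each of these tokens to each item $i$ independently with probability $x_{iv}$. Store the list of tokens held by each item.

Let $Y(S)$ be the number of distinct tokens held by the items of $S$. It is Poisson with mean $p\,g(S)$. For a fixed nonempty $S$, the Chernoff bounds show that each of the following fails with probability at most $e^{-\lambda|S|/2}\le n^{-5|S|}$:
$$g(S)\ge\tau|S|\ \Longrightarrow\ Y(S)\ge p\,g(S)/2,\tag{2}$$
$$Y(S)\ge\lambda|S|\ \Longrightarrow\ Y(S)\le6p\,g(S).\tag{3}$$
For (3), we use $\Pr[Y\ge R]\le2^{-R}$ for $R\ge6\,\mathbb EY$, with $R=\max\{\lambda|S|,6p\,g(S)\}$. By a union bound, (2) and (3) hold for all $S$ except with probability $3n^{-4}$.

The expected total length of the lists is $p\sum_ex_e\le256\lambda K$. We resample until the length is at most twice this bound, which at most doubles the failure probability. Each stored token can be named with $O(\log n)$ bits. Summing over $u$ gives the claimed size and failure probability. Each value of $u$ succeeds with positive probability, so a valid encoding always exists.

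*Decoding.* Given $S$, start with $S^*=\varnothing$ and scan the items of $S$. Add an item to $S^*$ if it contributes at least $\lambda$ new tokens. The estimate for $u$ is $Y(S^*)/(6p)$, and the output is the largest estimate over all $u$.

*The output is not too large.* By construction $Y(S^*)\ge\lambda|S^*|$. By (3), the estimate is at most $g(S^*)\le f_G(S)$.

*The output is not too small.* Assume $f_G(S)>0$. Assign each element of $\Gamma(S)$ to one of its neighbors in $S$. Let $c_1\ge c_2\ge\cdots$ be the numbers of elements that the items receive. Some $j$ satisfies $jc_j\ge f_G(S)/(1+\ln k)$. Rounding $j$ and $c_j$ down to powers of two gives a $(u,s)$-forest inside $S$ with
$$su\ge \frac{f_G(S)}{4(1+\ln k)}.$$

For this forest, take $S'$ from Lemma 10. Every item of $S$ holds fewer than $\lambda$ tokens that $S^*$ does not hold. Together with (2), this gives
$$Y(S^*)\ge Y(S')-\lambda|S'|\ge\frac{p\,g(S')}2-\frac{p\,g(S')}4\ge\frac{p\,su}{8\beta}.$$
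The output is therefore at least $f_G(S)/\big(192\beta(1+\ln k)\big)$. ∎

### 4.2 Finding Cheap Weightings

The key step extracts a contractor from any distribution of tests that is hard to pass.

**Lemma 11 (Extraction).** *Let $\alpha\ge1$ and $s\le k$, and consider a distribution on $(u,s,400\alpha)$-tests. Let $\mu_e$ be the probability that $e$ is an edge of the forest. For a positive integer $T$, put $x_e=\min\{1,T\mu_e\}$. If $\mathbb E\,x(S,\bar B)\le su/16$, then $\rho(G,\alpha)\ge Ts/80$.*

*Proof.* Draw $T$ independent tests $(S^a,L^a,B^a)$, for $a\in[T]$. Independently, form $U_0\subseteq U$ by keeping each element with probability $1/u$.

Call $(i,v)$ a *candidate* of $a$ if $i\in S^a$ and $L_i^a\cap U_0=\{v\}$. The candidates of $a$ form a matching, whose expected size is $s(1-1/u)^{u-1}\ge s/e$.

Call an edge $e$ *heavy* if $T\mu_e\ge1$, and *light* otherwise. Discard a candidate $(i,v)$ of $a$ in any of the following cases:

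1. $v\in B^a$.
2. $v\notin B^a$ and $(i,v)$ is heavy.
3. The forest of another test contains a light edge $(i,v')$ with $v'\in U_0\setminus B^a$.

Condition on test $a$. Case 1 discards at most $|B^a|/u\le s/400$ candidates in expectation. For the other cases, consider an edge $e$ between $S^a$ and $U\setminus B^a$. It can cause at most one candidate of $a$ to be discarded. If $e$ is heavy, it does so with probability at most $1/u$. If $e$ is light, it does so with probability at most $T\mu_e/u$. So cases 2 and 3 together discard at most $x(S^a,\bar B^a)/u$ candidates in expectation.

Averaging over test $a$, the expected number of survivors is at least
$$s\Big(\frac1e-\frac1{400}-\frac1{16}\Big)>\frac s4.$$
There are never more than $s$ survivors, so with probability at least $1/7$ there are at least $s/8$. By Markov's inequality, $|B^a\cap U_0|\le s/(8\alpha)$ except with probability $1/50$. Both events hold with probability greater than $1/10$.

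Fix an outcome in which both hold for at least $T/10$ indices $a$. For each such index, let $M_a$ consist of $w=\lceil s/8\rceil$ survivors.

By cases 1 and 2, the edges of $M_a$ are light and avoid $B^a$. Suppose $(i,v)\in M_a$ and $(i,v')\in M_{a'}$ with $a'\ne a$. Since case 3 did not discard $(i,v)$, we have $v'\in B^a\cap U_0$. Hence the matchings are edge-disjoint, and $B_a\subseteq B^a\cap U_0$. This set has size at most $w/\alpha$ and contains no element of $M_a$. The union of the matchings is thus an $\alpha$-contractor with at least $Ts/80$ edges. ∎

*Proof of Proposition 9.* Write $\rho=\rho(G,\alpha)$. Fix $s\le k$ and let $T=\lfloor80\rho/s\rfloor+1$. Consider the zero-sum game in which one player picks $x\in[0,1]^E$ with $\sum_ex_e\le Tsu$, and the other picks a $(u,s,400\alpha)$-test. The payoff to the first player is $x(S,\bar B)$. If there are no tests, take $x=0$.

Against any distribution of tests, the vector $x_e=\min\{1,T\mu_e\}$ is feasible, because $\sum_e\mu_e=su$. Since $Ts/80>\rho$, Lemma 11 shows that its expected payoff exceeds $su/16$.

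By the minimax theorem, a single feasible $x$ passes all the tests. Its cost is at most $Ts\le80\rho+s$. Now take the coordinatewise maximum of these vectors over all powers of two $s\le k$. ∎

### 4.3 A Polynomial-Time Encoder

A *balanced $d$-choice* for a set $C$ of items lets each $i\in C$ choose $\min\{d,|\Gamma(i)|\}$ of its neighbors. The *load* $\ell(v)$ is the number of items choosing $v$. We require that $\ell(v)\le\ell(v')+1$ whenever an item chooses $v$ and does not choose its neighbor $v'$.

Repairing a violation by a swap decreases the integer $\sum_v\ell(v)^2\le n^2m$. So a balanced choice can be found in polynomial time. We write $\ell(L)=\sum_{v\in L}\ell(v)$.

*Proof of Theorem 2.* Let $r=\lceil n/\alpha^3\rceil$ and $\beta=36\alpha$. By Proposition 8, it suffices to construct a $(u,\beta)$-weighting of cost $2nr$ for each $u$. As in [KR13], we use two rounds.

1. Let $(P_i)$ be a balanced $ru$-choice for $[n]$, with loads $\ell$.
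2. For each element $v$, let $(Q_{i,v})_i$ be a balanced $u$-choice for $\{i:v\in P_i\}$, with loads $\ell_v$.

Define
$$y_{iz}=\frac{|\{v\in P_i:z\in Q_{i,v}\}|}u,\qquad x_{iz}=\begin{cases}1&\text{if }z\in P_i,\\ \min\{1,y_{iz}\}&\text{otherwise.}\end{cases}$$
The cost of $x$ is at most $2nr$. Since $y_{iz}\le r$, we also have $y_{iz}\le rx_{iz}$.

Suppose $x$ fails a $(u,s,\beta)$-test $(S,L,B)$. Call $i\in S$ *typical* if
$$x(i,\bar B)\le u/4,\qquad|L_i\cap B|\le u/4,\qquad\ell(L_i)\le4nru/s.$$
The three left-hand sides sum over $S$ to at most $su/16$, $su/\beta$ and $nru$, respectively. So each condition fails for at most $s/4$ items, and at least $s/4$ items are typical.

Let $i$ be typical. Then $|P_i\setminus B|\le u/4$, and hence $|L_i\setminus P_i|\ge u/2$. It follows that $|P_i|=ru$, and that some unchosen neighbor of $i$ has load at most $8nr/s$. By balance,
$$\ell(v)\le9nr/s\qquad\text{for all }v\in P_i.\tag{4}$$
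Moreover,
$$\sum_{v\in P_i}|Q_{i,v}\setminus B|=u\sum_{z\notin B}y_{iz}\le ru^2/4.$$

Call a pair $(i,v)$ *good* if $i$ is typical, $v\in P_i\cap B$, and $|Q_{i,v}\setminus B|\le u/2$. Each typical item lies in at least $ru-ru/2-u/4\ge ru/4$ good pairs. So there are at least $sru/16$ good pairs.

Now fix $v$, and suppose that the set $D$ of items forming a good pair with $v$ is nonempty. For $i\in D$ we have $|L_i\setminus Q_{i,v}|\ge u/4$. By balance, every $z\in Q_{i,v}$ satisfies $\ell_v(z)\le1+4\ell_v(L_i)/u$. The sets $L_i$ are disjoint, so (4) gives
$$\sum_{i\in D}\sum_{z\in Q_{i,v}}\ell_v(z)\le u|D|+4\ell_v(U)\le5u\,\ell(v)\le45nru/s.$$

Let $c_z$ count the items $i\in D$ with $z\in Q_{i,v}$. Then $\ell_v(z)\ge c_z$ and $\sum_{z\in B}c_z\ge u|D|/2$. By Cauchy–Schwarz, the same double sum is at least
$$\sum_{z\in B}c_z^2\ge \frac{(u|D|/2)^2}{|B|}.$$
Comparing the two bounds gives $|D|^2\le180nr/\beta$. Summing over $v\in B$, we obtain
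$$\frac{sru}{16}\le\frac{su}\beta\sqrt{\frac{180nr}\beta}.$$
Thus $\beta^3\le46080\,n/r<(36\alpha)^3$, a contradiction. ∎

## 5 Application: The Worst-Case Trade-off

Let $R(n,\alpha)$ be the maximum of $\rho(G,\alpha)$ over all graphs with $n$ items. By Theorem 1, it remains to estimate $R$.

### 5.1 Nearly Complete Ruzsa–Szemerédi Graphs

An *array* with $n$ symbols is a matrix with entries in $[n]\cup\{*\}$ that has the following property: if distinct cells $(a,b)$ and $(a',b')$ hold the same symbol of $[n]$, then $(a,b')$ and $(a',b)$ hold stars. Equivalently, the non-star cells form a bipartite graph that is split into at most $n$ induced matchings. The *star density* is the fraction of cells that hold a star.

The next lemma identifies contractors with arrays. Each item of the contractor becomes one induced matching of the array.

**Lemma 12.**

*(a) Let $\alpha\ge1$. An array with $n$ symbols, $c$ columns, $N$ cells and star density at most $1/(4\alpha)$ gives an $\alpha$-contractor with at least $N/4$ edges. It has $n$ items, $c$ elements and width $\lceil c/2\rceil$. The degree of each element is at most the number of rows.*

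*(b) Let $\alpha\ge3$. An $\alpha$-contractor with $n$ items, width $w$ and $N>n$ edges gives an array with $n$ symbols. It has at most $w$ columns, at least $N/(2\ln\alpha)$ cells, and star density at most $3\ln\alpha/\alpha$.*

*Proof.* (a) At least half of the rows have at most $c/(2\alpha)$ stars. From each such row $a$, take $\lceil c/2\rceil$ non-star cells. For a chosen cell in column $b$ with symbol $i$, put the edge $(i,b)$ in $M_a$. By the array property, the $M_a$ are edge-disjoint matchings, and every column in $B_a$ has a star in row $a$.

(b) Since $N>n$, some $B_a$ is nonempty, so $w\ge\alpha$. Let $c=\lfloor w/\ln\alpha\rfloor\ge w/(2\ln\alpha)$, and let $\pi:U\to[c]$ be uniformly random.

If $b\notin\pi(B_a)$ and some edge $(i,v)\in M_a$ has $\pi(v)=b$, write one such $i$ in cell $(a,b)$. Otherwise write a star. Two cells with the same symbol come from edges $(i,v)\in M_a$ and $(i,v')\in M_{a'}$ with $a\ne a'$. Then $v'\in B_a$ and $v\in B_{a'}$, so the result is an array.

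Each cell is a star with probability at most $w/(\alpha c)+e^{-w/c}\le3\ln\alpha/\alpha$. Some choice of $\pi$ therefore has the required density. ∎

*Proof of Theorem 3(a).* We use the geometric construction of [AMS12], and include the short argument in array form.

Index the rows and the columns by $[C]^d$. Let $\nu$ be the mean of $\|a-b\|^2$ over all cells. Put a star in $(a,b)$ when $\big|\|a-b\|^2-\nu\big|>d$. By Hoeffding's inequality, the star density is at most $2e^{-2d/C^4}$.

The number of $z\in\mathbb Z^d$ with $\|z\|^2\le2d$ is at most $e^{2d}\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^d<14^d$. So $[C]^d$ has a coloring $\chi$ with $14^d$ colors in which distinct points of the same color are at squared distance more than $2d$. Give each non-star cell the symbol $(a+b,\chi(a))$.

If distinct cells $(a,b)$ and $(a',b')$ have the same symbol, the parallelogram law gives
$$\|a-b'\|^2=\|a'-b\|^2=\tfrac12\big(\|a-b\|^2+\|a'-b'\|^2\big)-\|a-a'\|^2<\nu-d.$$
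Hence this is an array, with $C^{2d}$ cells and at most $(28C)^d$ symbols.

Choose $C$ so that $C^2\ge(28C)^{2-\varepsilon}$, and let $d$ be the largest integer with $(28C)^d\le n$. The array then has $\Omega(n^{2-\varepsilon})$ cells, at most $n$ columns, and star density $n^{-\Omega_\varepsilon(1)}$. Apply Lemma 12(a) and Theorem 1(a). ∎

### 5.2 Upper Bounds from Entropy

For $A,V,X,V'$ as in the definition of $\theta$, write
$$\gamma=I(A;V')-I(A;V),\qquad D=I(X;A)+I(X;V)-I(A;V).$$
Since $V$ and $V'$ have the same law, $\gamma=H(V\mid A)-H(V'\mid A)$. Also, $D=I(X;A,V)-I(A;V\mid X)\le H(X)$.

**Lemma 13.** *We have $22\gamma\le7D$. In particular, $\theta\le7/22$.*

*Proof.* Given $X$, draw samples $A_1,A_2,\dots$ and $V_1,V_2,\dots$ from the conditional laws of $A$ and $V$, independently of each other and of $(A,V)$. Let $W=(A_1,\dots,A_p,V_1,\dots,V_q)$ and $h(p,q)=H(X\mid W)$. By conditional independence,
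$$h(p,q)-h(p+1,q)=I(X;A)-I(W;A),$$
$$h(p,q)-h(p,q+1)=I(X;V)-I(W;V).$$
These differences do not increase as $W$ grows, so $h$ is convex in each argument. Furthermore,
$$I(W;A)+I(W;V)\le I(W;A,V)+I(A;V)\le I(W;X)+I(A;V).$$
Adding the two identities and using this bound gives
$$h(p+1,q)+h(p,q+1)\le h(p,q)+H(X)-D.$$

Set $b_{pq}=\frac12\big(h(p,q)+h(q,p)\big)-H(X)+D$. Then $b$ is symmetric and convex in each index, and
$$b_{00}=D,\qquad b_{11}=\gamma,\qquad b_{p+1,q}+b_{p,q+1}\le b_{pq}.\tag{5}$$

Let $\sigma=b_{20}-b_{21}$. By convexity, both $b_{21}-b_{22}$ and $b_{22}-b_{23}$ are at most $\sigma$. By (5), $2b_{23}\le b_{22}$, so $b_{22}\le2\sigma$ and $b_{21}\le3\sigma$. That is, $4b_{21}\le3b_{20}$.

Convexity also gives $b_{21}\ge2\gamma-b_{10}$, while (5) gives $b_{20}\le b_{10}-\gamma$ and $2b_{10}\le D$. Together these yield $11\gamma\le7b_{10}\le7D/2$. ∎

*Proof of Theorem 3(b) and the upper bound in Theorem 3(c).* Let $\alpha\ge2$, and consider an $\alpha$-contractor of width $w$ with $N\ge n\log\alpha$ edges. Let $(X,V)$ be a uniformly random edge, and let $A$ be the index of its matching. Any two of $X,V,A$ determine the edge. Hence
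$$D=2H(X)-\log N\le\log(n^2/N).$$

We have $H(V\mid A)=\log w$. The resampled element $V'$ equals $V$ with probability at most $n/N$, and otherwise lies in $B_A$. Therefore
$$H(V'\mid A)\le1+\log(w/\alpha)+\frac nN\log\alpha,$$
which gives $\gamma\ge\log(\alpha/4)$. By Lemma 13, $N\le n^2(4/\alpha)^{22/7}$. By the definition of $\theta$, also $\alpha\le4n^\theta$. We conclude that
$$R(n,\alpha)\le n\log\alpha+n^2(4/\alpha)^{22/7}\qquad\text{and}\qquad R(n,5n^\theta)=O(n\log n).$$

Theorem 1(b) now gives both upper bounds, after rescaling $\alpha$ by a logarithmic factor. For $2\le\alpha=O(\log n)$, use the $\tilde O(n^2)$-bit sketch of [CGK+26] instead. For $\alpha>n$, use (1). ∎

### 5.3 The Exponent $\theta$ Is Optimal

Any distribution in the definition of $\theta$ can be turned into a hard instance. We use the standard estimates of the method of types [CK11, Chapter 2].

*Proof of the lower bound in Theorem 3(c).* Fix $a<a'<\theta$. Choose $A,V,X$ and $\eta>0$ with $\gamma-\eta>a'H(X)$. By continuity, we may assume that all probabilities are rational. Let $d$ be the largest multiple of their common denominator with $2^{dH(X)}\le n$.

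Define a graph on sequences of length $d$. The items are the sequences $\mathbf x$ whose empirical distribution, or *type*, is the law of $X$. The elements are the sequences $\mathbf v$ whose type is the law of $V$. We join $\mathbf x$ to $\mathbf v$ when their joint type is the law of $(X,V)$. The number $n_0$ of items satisfies $n^{1-o(1)}\le n_0\le n$.

Each sequence $\mathbf a$ whose type is the law of $A$ defines a test:

- $S$ consists of the $\mathbf x$ for which $(\mathbf a,\mathbf x)$ has the type of $(A,X)$.
- $L_{\mathbf x}$ consists of the $\mathbf v$ for which $(\mathbf a,\mathbf v,\mathbf x)$ has the type of $(A,V,X)$.
- $B$ consists of the elements whose empirical conditional entropy given $\mathbf a$ is at most $H(V'\mid A)+\eta$.

The sets $L_{\mathbf x}$ are disjoint, because $X$ is a function of $(A,V)$. By symmetry, $s=|S|$ and $u=|L_{\mathbf x}|$ do not depend on $\mathbf a$ or $\mathbf x$. Counting types gives
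$$su=2^{dH(V\mid A)-o(d)},\qquad|B|\le2^{d(H(V'\mid A)+\eta)+o(d)}.$$
So, for large $n$, these are $(u,s,400n^{a'})$-tests.

Fix $\mathbf a$ and $\mathbf x\in S$. Draw the coordinates of $\mathbf v'$ independently, the $j$th from the law of $V$ given $X=\mathbf x_j$. The expected joint type of $(\mathbf a,\mathbf v')$ is the law of $(A,V')$. By Hoeffding's inequality, the joint type lies in any fixed neighborhood of this law except with probability $2^{-\Omega(d)}$.

With probability at least $d^{-O(1)}$, the sequence $\mathbf v'$ is a neighbor of $\mathbf x$, and conditioned on this it is a uniformly random neighbor. By continuity of entropy, at most a $2^{-cd}$ fraction of the neighbors of $\mathbf x$ lie outside $B$, for some constant $c>0$.

Now choose $\mathbf a$ uniformly. By symmetry, the probabilities $\mu_e$ of Lemma 11 are all equal, and those at a single item sum to $su/n_0$. Hence
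$$\mu(S,\bar B)\le s\cdot\frac{su}{n_0}\cdot2^{-cd}.$$
Lemma 11 therefore applies with $T=\lfloor n_02^{cd}/(16s)\rfloor$. It gives an $n^{a'}$-contractor with $\Omega(n_02^{cd})=n^{1+\Omega(1)}$ edges.

Applying Lemma 12(b) and then Lemma 12(a) reduces the number of elements to at most $n$, at the cost of logarithmic factors. Theorem 1(a) then gives $\kappa(n,n^a)\ge n^{1+\Omega(1)}$.

It remains to show $\theta\ge1/4$. We use the one-coordinate version of the swapping construction in [AMS12]. Let $A$ and $V$ be independent and uniform on $[q]$, and let $X$ be the unordered pair $\{A,V\}$. Then $H(X)\le2\log q$. Since $V'=A$ with probability at least $1/2$, we have $\gamma\ge\frac12\log q-1$. Let $q\to\infty$. ∎

## 6 Application: Small Queries and Small Frequencies

*Proof of Theorem 4.* *Upper bounds.* For queries of size at most $\Delta$, inequality (1) gives $\rho\le n(1+\Delta/\alpha)$.

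Suppose instead that all elements have degree at most $\Delta$. Consider an $\alpha$-contractor with $N$ edges and item degrees $d_i$. Counting ordered pairs of distinct edges at a common item gives
$$N^2/n-N\le\sum_id_i(d_i-1)\le\sum_a\Delta|B_a|\le N\Delta/\alpha.$$
So $N\le n(1+\Delta/\alpha)$ again.

In both settings, apply Theorem 1(b). For $\alpha=O(\log n)$, use instead the constant-error sketches of [CGK+26] and [CKN20], respectively. The latter applies because a coverage function is the cut function of a rooted hypergraph, as in Section 7.

*Lower bounds.* We adapt an overwriting construction from coded caching [SZG18], restricting it to a Nisan–Wigderson design [NW94].

Choose $\eta\in(0,1/2)$ with $1-H_2(\eta)\ge1/(1+\varepsilon)$, where $H_2$ is the binary entropy function. Let $t$ be the least integer with
$$2^t\ge\max\{(32\alpha)^{1+\varepsilon},\Delta^\varepsilon\}.$$
Then $2^t=O(\alpha\Delta^\varepsilon)$. If $2^t>\Delta$, it suffices to prove a bound of $\Omega(n)$. This follows from a perfect matching, viewed as a contractor of width one.

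Otherwise, let $r=\lfloor\Delta/2^t\rfloor\le2^{t/\varepsilon}$ and $d=C't$. Two random $t$-subsets of $[d]$ share at least $\eta t$ points with probability at most $2^t(C')^{-\eta t}$. For a large enough integer $C'=C'(\varepsilon)$, this is less than $r^{-2}$. So there is a family $\mathcal J$ of $r$ such subsets whose pairwise intersections are smaller than $\eta t$.

Build a matrix with rows $z\in\{0,1\}^d$ and columns $(J,y)$, where $J\in\mathcal J$ and $y\in\{0,1\}^J$. Put a star in a cell if $y$ differs from $z|_J$ in at most $\eta t$ coordinates. Otherwise give it the symbol
$$(z[J\leftarrow y],\ z|_J)\in\{0,1\}^d\times\{0,1\}^t.$$
Here the first component is $z$ with its coordinates in $J$ overwritten by $y$, and the second lists the overwritten bits in order.

A symbol and a set $J$ determine the cell. So distinct cells $(z,(J,y))$ and $(z',(J',y'))$ with the same symbol have $J\ne J'$. Then $y'$ agrees with $z$ on $J'\setminus J$, and $y$ agrees with $z'$ on $J\setminus J'$. Both crossing cells are therefore stars, and the matrix is an array.

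This array has $n_0=2^{d+t}\le\Delta^{C'+1}$ symbols, $rn_0$ cells and at most $\Delta$ columns. Its star density is at most
$$2^{-(1-H_2(\eta))t}\le\frac1{32\alpha}.$$

By Lemma 12(a), it gives an $8\alpha$-contractor with at least $rn_0/4$ edges and width at most $\Delta$. Its transpose gives one with at least $rn_0/4$ edges whose elements have degree at most $\Delta$. Both have at most $n_0$ elements.

Set $C=C'+1$, take $\lfloor n/n_0\rfloor$ disjoint copies, and apply Theorem 1(a). The resulting bound is $\Omega(nr)=\Omega(n\Delta^{1-\varepsilon}/\alpha)$. ∎

## 7 Application: Vertex Neighborhoods and Hypergraph Cuts

**Corollary 14.** *Theorem 3 holds for the neighborhood sizes of graphs on $n$ vertices. It also holds for the cut functions of hypergraphs with $n$ vertices and $n^{O(1)}$ hyperedges. For such hypergraphs of rank at most $\Delta+1$, the bounds of Theorem 4 hold.*

*Proof.* *Neighborhoods.* The neighborhood function of a graph is the coverage function of its bipartite double cover. Conversely, the hard instances of Section 5 are bipartite graphs on at most $2n$ vertices.

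*Lower bounds for cuts.* Given a coverage instance, add a root vertex. Replace each element by a hyperedge consisting of its neighbors and the root. The cut value of each $S\subseteq[n]$ is then $f_G(S)$.

*Upper bounds for cuts.* We use a standard expander decomposition. Let $m\ge2$ bound the number of hyperedges, and put $\varphi=1/(2\log m)$. Let $e(S)$ count the current hyperedges contained in $S$.

Start with a single cluster. While some cluster $C$ has a bipartition $(S,C\setminus S)$ that cuts fewer than $\varphi\min\{e(S),e(C\setminus S)\}$ of its internal hyperedges, split it and set the cut hyperedges aside.

For each split, charge $\varphi$ to every hyperedge on the side with fewer hyperedges. A hyperedge is charged at most $\log m$ times, because the number of hyperedges in its cluster halves each time. So at most half of the hyperedges are set aside. Repeating the process on those gives $O(\log m)$ rounds.

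Let $f$ be the coverage function whose elements are the hyperedges retained in one round. For a final cluster $C$ of that round, let $\operatorname{cut}_C(S)$ count its internal hyperedges that are cut by $S$. Then $f(S\cap C)=\operatorname{cut}_C(S)+e(S\cap C)$, and similarly for $C\setminus S$. Since $C$ was not split,
$$\operatorname{cut}_C(S)\le\min\{f(S\cap C),f(C\setminus S)\}\le(1+1/\varphi)\operatorname{cut}_C(S).$$

Sketch $f$ for each round, sum the estimated minima over all clusters, and divide by $1+1/\varphi$. This loses a factor $O(\log m)$ in both size and approximation. The degrees of the elements are at most the rank, so Theorem 4 transfers as well. For polylogarithmic $\alpha\ge2$, use [CKN20] directly. ∎

## 8 Conclusions and Future Work

Up to polylogarithmic factors, the space needed to sketch a monotone class of coverage functions is determined by the largest matching contractor in the class. In the worst case, the near-quadratic barrier of [CGK+26] survives every subpolynomial approximation factor, and near-linear space becomes possible at the factor $n^{\theta\pm o(1)}$.

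The main remaining question is the value of $\theta$. Is $I(A;V')-I(A;V)\le H(X)/4$ always true? By Theorem 3(c), this holds exactly when $n^{1/4\pm o(1)}$ is the best factor in near-linear space.

It is also open whether the guarantee of Theorem 1 can be achieved by a polynomial-time encoder, and whether its $O(\log k)$ loss in approximation can be reduced to a constant.
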